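# A Computational Threshold for Learning with Rejection in Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the complexity of jointly learning a classifier and a rejection function in the most favorable case: both are linear, the classifier makes no error on the accepted points, and the rejected points are labeled by fair coins. Under the standard polynomial hardness of Learning with Errors (LWE), we prove that this problem has no polynomial-time algorithm, whatever the form of its output. If the coins may have a vanishing bias then, under subexponential LWE, no polynomial-time algorithm does noticeably better than rejecting every point, although the optimal pair rejects almost none. We also locate where this hardness begins. For margin $\rho$ and any fixed $\theta\in(0,1)$, a kernel-based algorithm tolerates bias $\rho^{1+\theta}$ in quasi-polynomial time, while bias $\rho^{1-\theta}$ forces time $\exp(\rho^{-\Omega(1)})$. The confidence-based model is learnable in polynomial time on both sides of this threshold. Our reduction also shows that error $\eta$ is optimal, under subexponential LWE, for efficiently learning halfspaces with Massart noise of rate $\eta$.

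**Keywords:** rejection, abstention, kernels, computational hardness, learning with errors

## 1 Introduction

We consider binary classification in which the learner may decline to predict, at a fixed cost smaller than that of a random guess. This option is most useful when part of the input space is inherently unpredictable. The learner should then identify that part, abstain on it, and fit its classifier to the rest.

The optimal decision rule goes back to Chow [1970]. Bartlett and Wegkamp [2008] gave a convex surrogate for *confidence-based* rules, which reject when the score of the classifier is small. Cortes, DeSalvo and Mohri [2016, 2024] observed that the unpredictable region need not lie near the decision boundary, and proposed to learn a classifier $h$ together with a separate rejection function $r$. They proved generalization bounds for such pairs and derived kernel-based algorithms from calibrated convex surrogates. Their framework has since been extended to multi-class problems [Ni et al., 2019, Mao et al., 2024] and to deferral to an expert [Mozannar et al., 2023].

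The synthetic experiment of Cortes et al. [2024, Figure 6] shows what the framework is meant to achieve. Labels are random in one halfplane and linearly separable outside it, so a linear pair is Bayes optimal. The existing theory does not say whether such data can be learned efficiently in general. Calibration concerns minimization over all measurable functions, and the realizable consistency result of that paper assumes that nothing needs to be rejected.

Known hardness results do not settle this question either. Mozannar et al. [2023] proved NP-hardness for deferral to an expert with arbitrary errors, when the output must itself be a linear pair. Hardness for unrestricted outputs is known in agnostic and reliable learning [Daniely, 2016, Tiegel, 2023, Huang and Juba, 2026], where the Bayes solution need not belong to the hypothesis set.

The closest work concerns halfspaces with Massart noise, where each label is flipped with an unknown probability at most $\eta$. Error $\eta+\epsilon$ is achievable in polynomial time [Diakonikolas et al., 2019]. Statistical query lower bounds were given by Chen et al. [2020] and Diakonikolas and Kane [2022], and Nasser and Tiegel [2022] showed that error $\eta$ is optimal in that restricted model. We borrow from Nasser and Tiegel the idea of encoding the label in a tiny shift of a layered distribution and making the two classes coincide elsewhere. Their construction treats points differently according to their projection on the secret direction, which a reduction cannot do.

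For general algorithms, Diakonikolas et al. [2022] proved a lower bound of $\Omega(\eta)$ on the error under subexponential LWE. Their reduction mixes lattices of slightly different spacings so that the classes overlap far from the origin, and we also use a random dilation. In their construction the labels in the overlap are controlled only up to constant factors, whereas our problem requires fair coins.

In this paper, we show that the model behind the synthetic experiment is computationally hard, and we identify a condition under which it becomes tractable.

1. With exactly fair coins, linear pairs cannot be learned in polynomial time under the polynomial hardness of LWE (Theorem 4). Each of the two functions is easy to learn once the other is known.
2. With margin $\rho$ and coins of bias $\delta$, the complexity jumps from quasi-polynomial to $\exp(\rho^{-\Omega(1)})$ between $\delta=\rho^{1+\theta}$ and $\delta=\rho^{1-\theta}$ (Theorem 5 and Corollary 9).
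3. With a vanishing bias, it is hard to improve on rejecting everything, even when the optimal pair is correct on a $1-o(1)$ fraction of the data (Theorem 6).
4. For Massart noise, the error $\eta$ is optimal for all polynomial-time algorithms, and reaching the optimal error takes time $\exp(d^{\Omega(1)})$ in dimension $d$ (Corollary 7). The earlier lower bounds on time that we know of are quasi-polynomial.

The lower bounds in the last three items assume subexponential LWE. The main new step is to make the dilation much larger than the shift. It then erases the label on every layer except the one through the origin, and leaves no transition zone. Repeating the encoding, and decoding with a rational function, makes the accepted region large.

Section 2 defines the problem and the assumptions. Section 3 gives the reduction and the lower bounds. Section 4 presents the algorithm for kernel-based hypotheses, and Section 5 specializes it to confidence-based rejection.

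## 2 Learning problem

Examples are drawn i.i.d. from an unknown distribution $\mathcal D$ over $\mathcal X\times\{-1,+1\}$. We write $\nu(x)=\mathbb E[y\mid x]$ and fix a cost $c\in(0,\frac12)$. A pair $(h,r)$ rejects $x$ if $r(x)\le0$ and otherwise predicts $\operatorname{sgn}h(x)$. Its expected loss is
$$R(h,r)=\mathbb E\big[1_{y\ne\operatorname{sgn}h(x)}1_{r(x)>0}+c\,1_{r(x)\le0}\big].$$

We say that $\mathcal D$ is *$\delta$-separable* by $(h^*,r^*)$ if, almost surely,
$$r^*(x)>0\ \Rightarrow\ y=\operatorname{sgn}h^*(x),\qquad r^*(x)\le0\ \Rightarrow\ |\nu(x)|\le\delta .$$
We always take $\delta\le1-2c$. The pair $(h^*,r^*)$ is then Bayes optimal, with loss $R^*=c\,\mathbb P[r^*(x)\le0]$. The *excess risk* of $(h,r)$ is $R(h,r)-R^*$. The case $\delta=0$ is the synthetic model above, with an arbitrary input distribution.

Let $K,K'$ be PSD kernels with $K(x,x),K'(x,x)\le1$. The pair has *margin* $\rho$ if $\|h^*\|_K\le1$, $\|r^*\|_{K'}\le1$ and, almost surely,
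$$|r^*(x)|\ge\rho,\qquad r^*(x)>0\ \Rightarrow\ |h^*(x)|\ge\rho .$$
The pair is *linear* if $\mathcal X$ is the unit ball of $\mathbb R^d$ and both kernels are the inner product.

A learner may output any pair of functions. Its running time includes the time needed to evaluate them, and it must succeed with probability $2/3$.

Linear pairs can be learned from $O(d/\epsilon^2)$ examples if computation is free, by Theorem 1 of Cortes et al. [2024]. When $\delta=0$, each half of the problem is also computationally easy:

- Given $r^*$, a classifier is found by linear programming.
- Given $h^*$, take the bit $1_{y\ne\operatorname{sgn}h^*(x)}$ and change each $0$ to $1$ with probability $1/3$. The result is $1_{r^*(x)\le0}$ with random classification noise of rate $1/3$, which can be learned in polynomial time [Blum et al., 1998].

### 2.1 Computational assumptions

Let $\mathbb T=\mathbb R/\mathbb Z$. An *LWE sample* with secret $s\in\{-1,+1\}^n$ and noise $\alpha$ is a pair $(a,\ s\cdot a+e)\in\mathbb T^{n+1}$, where $a$ is uniform in $\mathbb T^n$ and $e\sim\mathcal N(0,\alpha^2)$. The problem $\mathrm{LWE}(n,\alpha)$ is to distinguish, with advantage $1/3$, independent LWE samples with a common random secret from independent uniform points of $\mathbb T^{n+1}$.

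**Assumption 1** *For every $C>0$, no polynomial-time algorithm solves $\mathrm{LWE}(n,n^{-C})$.*

**Assumption 2** (with exponent $\kappa\in(0,1)$) *For every $C>0$, no algorithm solves $\mathrm{LWE}(n,n^{-C})$ in time $2^{n^\kappa}$.*

The usual form of LWE [Regev, 2009] has discrete samples and a uniform secret. For polynomial moduli it reduces to the form above, at the price of a logarithmic factor in the dimension and a polynomial factor in the noise [Micciancio, 2018, Gupte et al., 2022]. Diakonikolas et al. [2022] use subexponential LWE in the form of Assumption 2 for all $\kappa<1$. As is customary, we treat real numbers inside the reduction as exact. The examples given to the learner are explicitly rounded.

## 3 Theoretical analysis

We first give one reduction with three parameters: a shift $\beta$, a number of repetitions $J$, and a label probability $p$. All of our lower bounds follow by choosing their values. Throughout, $n$ is sufficiently large, $N=n+1$, and $w=(-s,1)\in\{-1,+1\}^N$. An LWE sample $u$ thus satisfies $w\cdot u=e \bmod 1$.

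### 3.1 Reduction from LWE

**Theorem 1** *Let $1\le J\le n$, let $1/\beta\ge n^6$ be an integer, and let $p\in(0,\frac12]$. Set*
$$d=(N^2+N+1)^J,\qquad \delta=n^5\beta,\qquad \rho=\beta^{2J-1}n^{-6J}.$$
*There is a randomized map, computable in time $\mathrm{poly}(d,\log\frac1\beta)$, from $J$ points of $\mathbb T^N$ to an example $(X,y)\in\mathbb R^d\times\{-1,+1\}$, with the following properties.*

1. *If the points are uniform, then $y$ is independent of $X$ and $\mathbb P[y=-1]=p$.*
2. *If they are LWE samples with secret $s$ and noise $\beta/n$, then the law of $(X,y)$ is within total variation distance $e^{-n^2/30}$ of a distribution $\mathcal D_s$. The inputs of $\mathcal D_s$ lie in the unit ball and have rational coordinates of $O(J\log\frac1\beta)$ bits. There are linear functions $h^*,r^*$ of norm at most one such that, under $\mathcal D_s$:*

   *(a) $|r^*(X)|\ge\rho$;*

   *(b) if $r^*(X)>0$, then $y\,h^*(X)\ge\rho$;*

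   *(c) if $r^*(X)\le0$, then $h^*(X)>0$ and*
   $$e^{-\delta}\frac p{1-p}\le\frac{\mathbb P[y=-1\mid X]}{\mathbb P[y=+1\mid X]}\le e^{\delta}\frac p{1-p};$$

   *(d) $\mathbb P[r^*(X)\le0]\le\big(1-\frac1{3\sqrt n}\big)^J$.*

*In particular, for $p=\frac12$, the distribution $\mathcal D_s$ is $\delta$-separable by a linear pair with margin $\rho$.*

*Proof* Draw $y$ with $\mathbb P[y=-1]=p$. Encode it in each of the $J$ points $u$ by the following steps, with fresh randomness for each point.

- **Shift.** Add $y\beta$ to the last coordinate of $u$, to obtain $u'\in\mathbb T^N$.
- **Lift.** Draw $\xi\sim\mathcal N(0,I_N)$. Let $v$ be the point of $\xi+[-\frac12,\frac12)^N$ congruent to $u'$ modulo $\mathbb Z^N$.
- **Dilate.** Draw $\tau\sim\mathcal N(0,n^{-2})$ and let $x=e^\tau v$.
- **Round.** Round each coordinate of $x$ to the nearest multiple of $\beta/(10N)$, to obtain $\hat x$.

This gives blocks $\hat x_1,\dots,\hat x_J$. The map outputs $y$ and
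$$X=\bigotimes_{j=1}^J n^{-4}\big(1,\ \hat x_j,\ \hat x_j\otimes\hat x_j\big).$$
If $u$ is uniform, then $u'$ is uniform for either value of $y$. This proves the first property.

Now suppose that the points are LWE samples. Let $\mathcal D_s$ be the law of $(X,y)$ conditioned on the event $G$ of Lemma 2 (below) holding in all $J$ blocks. The conditioning changes the law by at most $Je^{-n^2/20}\le e^{-n^2/30}$. It preserves the law of $y$, and the blocks remain independent given $y$. Since $\|\hat x_j\|_\infty\le3n$, each factor of $X$ has norm at most $n^{-4}(1+\|\hat x_j\|^2)\le1$.

Let $z_j=w\cdot\hat x_j$. By Lemma 2, each block is either *central*, with $\beta/4\le yz_j\le4\beta$, or *outer*, with $|z_j|\ge1/4$. Define the polynomials
$$H=\Big(\sum_j\frac1{z_j}+8J\Big)\prod_jz_j^2,\qquad B=\Big(\sum_j\frac1{z_j^2}-32J\Big)\prod_jz_j^2 .$$

Suppose first that some block $j$ is central. Every other central block contributes a positive term to $y\sum_i1/z_i$, and every outer block contributes at least $-4$. Also $1/|z_j|\ge1/(4\beta)\ge64J$. Hence
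$$y\Big(\sum_i\frac1{z_i}+8J\Big)\ge\frac1{|z_j|}-12J\ge\frac1{2|z_j|},\qquad \sum_i\frac1{z_i^2}-32J\ge\frac1{2z_j^2}.$$
Since $|z_i|\ge\beta/4$ for all $i$, both $yH$ and $B$ are at least $\frac12(\beta/4)^{2J-1}$.

Suppose next that all blocks are outer. Then $|\sum_i1/z_i|\le4J$ and $\sum_i1/z_i^2\le16J$. Thus $H>0$ and $B\le-16J\cdot16^{-J}\le-\frac12(\beta/4)^{2J-1}$.

Every monomial $\prod_jz_j^{i_j}$ with $i_j\in\{0,1,2\}$ is a linear function of $X$ of norm at most $(n^4N)^J$. Therefore $H$ and $B$ are linear in $X$, with norms at most $33J(n^4N)^J$. Let $h^*$ and $r^*$ be $H$ and $B$ divided by this bound. For large $n$,
$$\frac{(\beta/4)^{2J-1}}{66J(n^4N)^J}\ge\beta^{2J-1}n^{-6J}.$$
This proves (a), (b) and the first assertion of (c).

We have shown that $r^*(X)\le0$ exactly when all blocks are outer, so (d) follows from Lemma 2(ii). The vector $X$ determines the blocks. When they are all outer, Lemma 2(iii) shows that the probabilities of $X$ under the two labels differ by a factor of at most $e^{300n^3\beta J}\le e^\delta$. Bayes' rule completes (c). For $p=\frac12$ it gives $|\nu(X)|\le\tanh(\delta/2)\le\delta$. □

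The proof used the following description of a single block, which is established in Appendix A.

**Lemma 2** *Apply the four steps above to an LWE sample with secret $s$ and noise $\beta/n$. There is an event $G$ whose probability is the same for both values of $y$ and is at least $1-e^{-n^2/20}$, such that the law $P_y$ of $\hat x$ given $y$ and $G$ satisfies the following.*

*(i) Almost surely $\|\hat x\|_\infty\le3n$, and either $\beta/4\le y\,w\cdot\hat x\le4\beta$ or $|w\cdot\hat x|\ge1/4$.*

*(ii) The first alternative has probability at least $1/(3\sqrt n)$.*

*(iii) If $|w\cdot\hat x|\ge1/4$, then $P_y(\hat x)\le e^{300n^3\beta}P_{-y}(\hat x)$.*

The reason for the lemma is that $w\cdot x=e^\tau(k+y\beta+e)$ for some integer $k$. If $k=0$, the dilation preserves the sign, which is $y$. If $k\ne0$, a change of label can be absorbed by changing $\tau$ by $O(\beta)$. The label is then hidden even from an observer who knows $s$. The reduction never needs to know which case has occurred.

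The next lemma turns a learner into a distinguisher in the usual way.

**Lemma 3** *For each $s$, let $\mathcal D'_s$ be within total variation distance $\Delta$ of $\mathcal D_s$. Suppose that a learner with running time $T$ achieves, on every $\mathcal D_s'$, either*

1. *rejection loss at most $c-\epsilon$, with $p=\frac12$; or*
2. *classification error at most $p-\epsilon$, without rejection.*

*If $(T+\epsilon^{-2})(\Delta+e^{-n^2/30})=o(1)$, then $\mathrm{LWE}(n,\beta/n)$ can be solved in time $\mathrm{poly}(T,d,\frac1\epsilon,\log\frac1\beta)$.*

*Proof* Let $b=c$ in the first case and $b=p$ in the second. Run the learner on examples produced by Theorem 1, and estimate the loss of its output on $O(\epsilon^{-2})$ fresh examples. If a computation exceeds time $T$, use a fixed default prediction. Answer "LWE" when the estimate is at most $b-\epsilon/2$.

For uniform points, labels are independent of inputs, so every output has loss at least $b$. By Hoeffding's inequality, we answer "LWE" with probability at most $0.05$. For LWE samples, the joint law of all the examples used is within $o(1)$ of an i.i.d. sample from $\mathcal D'_s$. We then answer "LWE" with probability at least $2/3-0.05-o(1)$. □

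### 3.2 Hardness with fair labels

**Theorem 4** *Under Assumption 1, no algorithm achieves excess risk $\epsilon$ on all distributions that are $0$-separable by a linear pair, in time polynomial in $d$, $1/\epsilon$ and the bit length of the inputs.*

*Proof* Take $J=1$, $p=\frac12$ and $\epsilon=c/(6\sqrt n)$, so that $d=O(n^2)$. On inputs with at most $n$ bits per coordinate, such an algorithm runs in time $T\le n^{C}$ for some fixed integer $C\ge1$. Set $\beta=n^{-C-6}$. The coordinates then have $O(\log n)$ bits, which is at most $n$ for large $n$.

Let $\mathcal D'_s$ be $\mathcal D_s$ with the labels on $\{r^*\le0\}$ replaced by fair coins. It is $0$-separable, and its distance from $\mathcal D_s$ is at most $\delta=n^{-C-1}$. By Theorem 1(d), its Bayes loss is at most $c-2\epsilon$. The algorithm therefore achieves loss at most $c-\epsilon$. By Lemma 3, $\mathrm{LWE}(n,n^{-C-7})$ can be solved in polynomial time. □

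The theorem places no restriction on the output. It therefore applies to every efficiently minimizable surrogate loss, with any kernel, and to any efficient two-stage or alternating procedure.

### 3.3 Margin threshold

In Theorem 4 the margin was chosen small enough to defeat a given polynomial-time learner. If the bias is allowed to exceed the margin slightly, the running time must be exponential in a power of the inverse margin.

**Theorem 5** *Suppose that Assumption 2 holds for some $\kappa>0$. For every $\theta\in(0,1)$ there is an $a>0$ with the following property. No algorithm running in time $2^{\rho^{-a}}$ achieves excess risk $100\rho^\theta$, for all small $\rho$, on all distributions in dimension at most $1/\rho$ that are $\rho^{1-\theta}$-separable by a linear pair with margin $\rho$.*

*Proof* Fix an integer $C\ge11/\theta$. Take $J=1$, $p=\frac12$ and $\beta=n^{-C}$. Theorem 1 gives margin $\rho=n^{-C-6}$, so $\rho^\theta\le n^{-11}$. The bias is at most $n^5\beta=n^{11}\rho\le\rho^{1-\theta}$.

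With $\epsilon=c/(6\sqrt n)$ we have $R^*\le c-2\epsilon$ and $100\rho^\theta\le\epsilon$. For $a=\kappa/(2C+12)$ the running time is $2^{n^{\kappa/2}}$. Lemma 3, with $\Delta=0$, then contradicts Assumption 2. □

Section 4 shows that the same excess risk is achievable in time $2^{O(\log^2(1/\rho))}$ when the bias is at most $\rho^{1+\theta}$. The location of the threshold is explained by the inequality
$$\mathbb E[y\,h^*(x)]\ge\rho\,\mathbb P[r^*(x)>0]-\delta .$$
Below the threshold, the accepted points produce a correlation that can be detected. Above it, the rejected points can cancel that correlation.

### 3.4 Hardness of approximation

The preceding instances accept only a small fraction of the points. Repetition makes that fraction tend to one.

**Theorem 6** *Suppose that Assumption 2 holds for some $\kappa>\frac12$. Fix $0<a<1-\frac1{2\kappa}$ and an integer $C\ge1$. No polynomial-time algorithm achieves rejection loss $c-d^{-C}$ on all distributions that are $(\log d)^{-C}$-separable by a linear pair with margin $d^{-C-8}$ and satisfy*
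$$\mathbb P[r^*(x)\le0]\le\exp\big(-(\log d)^a\big).$$

*Proof* Choose $\lambda\in(\frac12,\kappa)$ with $a\lambda<\lambda-\frac12$. Take $J=\lceil n^\lambda\rceil$, $p=\frac12$ and $\beta=n^{-C-5}$. Then $d\ge n^{2J}$ and $\log d=\Theta(n^\lambda\log n)$, which is at most $n$ for large $n$.

By Theorem 1, the bias is at most $n^{-C}\le(\log d)^{-C}$ and the margin is at least $n^{-(2C+16)J}\ge d^{-C-8}$. The rejection probability is at most $\exp(-n^{\lambda-1/2}/3)\le\exp(-(\log d)^a)$. Every polynomial in $d$ is eventually smaller than $2^{n^\kappa}$, so Lemma 3 with $\epsilon=d^{-C}$ contradicts Assumption 2. □

Rejecting every point has loss $c$, while here $R^*\le c\exp(-(\log d)^a)$. In particular, the Bayes loss cannot be approximated efficiently within any polylogarithmic factor.

### 3.5 Consequences for Massart noise

A distribution has *Massart noise of rate $\eta$* if $\mathbb P[y\ne\operatorname{sgn}h^*(x)\mid x]\le\eta$ almost surely for some linear function $h^*$. Let $\mathrm{OPT}$ denote the error of $h^*$.

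**Corollary 7** *Fix $\eta\in(0,\frac12]$. The following hold for learning with Massart noise of rate $\eta$.*

1. *With the assumption and constants of Theorem 6, no polynomial-time algorithm achieves error $\eta-(\log d)^{-C}$, even when $\mathrm{OPT}\le\exp(-(\log d)^a)$.*
2. *Under Assumption 1, error $\mathrm{OPT}+\epsilon$ cannot be achieved in time $\mathrm{poly}(d,1/\epsilon)$. Under Assumption 2, it cannot be achieved in time $2^{d^b}\mathrm{poly}(d,1/\epsilon)$ for any $b<\kappa/2$.*

*Proof* Use Theorem 1 with $p=\eta(1-\delta)$. The function $h^*$ makes no error where $r^*>0$. Elsewhere it is positive, and $\mathbb P[y=-1\mid X]\le e^\delta p\le\eta$. Thus $\mathcal D_s$ has Massart noise of rate $\eta$, and $\mathrm{OPT}\le\eta\,\mathbb P[r^*\le0]$.

For the first claim, take $J$ and $\beta$ as in Theorem 6. Then $\delta=n^{-C}$ and $\eta-(\log d)^{-C}\le p-n^{-C}/2$. For the second, take $J=1$, $\beta=n^{-6}$ and $\epsilon=\eta/(9\sqrt n)$. Then $d=O(n^2)$, $p=\eta(1-1/n)$, and $\mathrm{OPT}+\epsilon\le\eta-2\epsilon\le p-\epsilon$. Lemma 3 applies in both cases. □

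The first claim matches the upper bound $\eta+\epsilon$, and replaces the $\Omega(\eta)$ of Diakonikolas et al. [2022] by $\eta-o(1)$. Their instances have a smaller $\mathrm{OPT}$: they allow any $a<1$, whereas we need $a<\frac12$.

## 4 Algorithms for kernel-based hypotheses

We now give an algorithm for the other side of the threshold. It estimates $\nu$ by defensive forecasting [Vovk et al., 2005, Vovk, 2007]. The idea of testing for correlation separately at each forecast value is also that of real-valued boosting and multicalibration [Kalai, 2004, Globus-Harris et al., 2023]. Our analysis uses three tests, according to whether the forecast lies below, within or above the range of the coin biases.

Fix $0<\delta\le\frac14$ and a PSD kernel $\bar K$ with $\bar K(x,x)\le1$. For $\mu\in[-1,1]$, define
$$a_+(\mu)=\min\big(1,\max(0,\mu/\delta-1)\big),\qquad a_-(\mu)=a_+(-\mu),\qquad a_0=1-a_+-a_- ,$$
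and write $\mathbf a=(a_-,a_0,a_+)$. Given examples $(x_1,y_1),\dots,(x_m,y_m)$, the algorithm defines functions $\mu_1,\dots,\mu_m$ in turn. To evaluate $\mu_t$ at $x$, let
$$S(\mu)=\sum_{i<t}\big(y_i-\mu_i(x_i)\big)\,\bar K(x_i,x)\;\mathbf a(\mu_i(x_i))\cdot\mathbf a(\mu).$$

- If $S(1)\ge0$, set $\mu_t(x)=1$.
- Otherwise, if $S(-1)\le0$, set $\mu_t(x)=-1$.
- Otherwise $S$ changes sign. Let $\mu_t(x)$ be the first point found by bisection with $|S|\le\frac14$.

The algorithm returns the pair $h=\mu_t$, $r=|\mu_t|-\frac12$ for a uniformly random $t\le m$. Since $S$ is $O(m/\delta)$-Lipschitz, it uses $O(m^2)$ kernel evaluations and $\mathrm{poly}(m,\log\frac1\delta)$ further operations.

**Theorem 8** *Let $\mathcal D$ be $\delta$-separable by $(h^*,r^*)$. Suppose that there are functions $g_-,g_0,g_+$ with $\|g_\sigma\|_{\bar K}\le W$ such that, almost surely:*

1. *if $r^*(x)>0$, then $y\,g_\sigma(x)\ge1$ for all three functions;*
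2. *if $r^*(x)\le0$, then $g_+(x)\le-1$, $g_-(x)\ge1$ and $|g_0(x)|\le M$.*

*Then the pair returned by the algorithm satisfies*
$$\mathbb E[R(h,r)]-R^*\le12(M+1)\delta+\frac{16W}{\sqrt m}.$$

*Proof* Let $\Phi$ be the feature map of $\bar K$, and let
$$V_t=\sum_{i\le t}\big(y_i-\mu_i(x_i)\big)\,\mathbf a(\mu_i(x_i))\otimes\Phi(x_i).$$
At step $t$ we have $S(\mu)=\langle V_{t-1},\mathbf a(\mu)\otimes\Phi(x_t)\rangle$. In each of the three cases, the choice of $\mu=\mu_t(x_t)$ ensures that $(y_t-\mu)S(\mu)\le\frac12$. Hence $\|V_t\|^2\le\|V_{t-1}\|^2+1+4$, and $\|V_m\|\le\sqrt{5m}$.

Let $g(x,\mu)=\sum_\sigma a_\sigma(\mu)g_\sigma(x)$. By the Cauchy–Schwarz inequality,
$$\sum_{t=1}^m\big(y_t-\mu_t(x_t)\big)\,g\big(x_t,\mu_t(x_t)\big)\le\sqrt3\,W\sqrt{5m}\le4W\sqrt m. \tag{1}$$

We claim that, whenever $a_\sigma(\mu)>0$,
$$(\nu(x)-\mu)\,g_\sigma(x)\ge|\nu(x)-\mu|-3(M+1)\delta. \tag{2}$$
If $x$ is accepted, then $\nu=\pm1$ and $\nu-\mu=\nu\,|\nu-\mu|$, so (2) follows from the first condition. Now let $x$ be rejected. For $\sigma=+$ we have $\mu>\delta\ge\nu$ and $g_+\le-1$, which gives (2). The case $\sigma=-$ is symmetric. For $\sigma=0$ we have $|\mu|\le2\delta$, so $|\nu-\mu|\le3\delta$ and the left side of (2) is at least $-3M\delta$. This proves the claim.

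The function $\mu_t$ is independent of $(x_t,y_t)$. Taking expectations in (1) and averaging (2) with the weights $a_\sigma$ gives
$$\frac1m\sum_{t=1}^m\mathbb E\,|\nu(x)-\mu_t(x)|\le3(M+1)\delta+\frac{4W}{\sqrt m}.$$
The returned pair makes the same decision as $(h^*,r^*)$ whenever $|\nu(x)-\mu_t(x)|<\frac14$. Losses lie in $[0,1]$, so Markov's inequality completes the proof. □

For a general pair, $g_+$ and $g_-$ must represent an intersection and a union of two halfspaces. We use the polynomials of Newman [1964] and Beigel et al. [1995], which Klivans and Servedio [2008] applied to learning with a margin.

**Corollary 9** *Let $\mathcal D$ be $\delta$-separable with margin $\rho$ for the kernels $K,K'$. Let $\ell=\lceil\log_2(1/\rho)\rceil$ and $\bar K=\big((1+K)(1+K')/4\big)^{2\ell+2}$. Then*
$$\mathbb E[R(h,r)]-R^*\le\frac{24\delta}\rho+\frac{128\cdot4^{(\ell+1)(\ell+2)}}{\sqrt m}.$$

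*Proof* Let $Q(u)=\prod_{i=0}^\ell(u+2^{-i})^2$. For $u\ge0$ we have $Q(u)\ge2^{-\ell(\ell+1)}$. For $u\in[\rho,1]$, every ratio $|2^{-i}-u|/(2^{-i}+u)$ is at most $1$, and the one with $2^{-i}\le u\le2^{1-i}$ is at most $\frac13$. Thus $Q(-u)\le Q(u)/9$. Define
$$F(u,v)=Q(u)Q(v)-Q(-u)Q(v)-Q(u)Q(-v)-Q(-u)Q(-v).$$
For $u,v\in[-1,1]$ we obtain three bounds:

- If $u,v\ge\rho$, then $F\ge(1-\frac29-\frac1{81})\,Q(u)Q(v)$.
- If $u\le-\rho$ and $v\ge\rho$, then $F\le-\frac89\,Q(-u)Q(v)$.
- If $v\le-\rho$, then $F\le-\frac89\,Q(|u|)Q(-v)$.

In each case $|F|\ge\frac12\,4^{-\ell(\ell+1)}$. The conditions of Theorem 8 therefore hold with $M=1/\rho$ and
$$g_\pm=\pm\,2\cdot4^{\ell(\ell+1)}F(\pm h^*,r^*),\qquad g_0=h^*/\rho .$$

For $|b|,|b'|\le1$, the function $b+b'h^*$ has norm at most $2$ for the kernel $(1+K)/2$, and the same holds for $r^*$ and $K'$. For a product of kernels, the norm of a product of functions is at most the product of their norms. Hence $h^*$ and each function $Q(\pm h^*)Q(\pm r^*)$ have $\bar K$-norm at most $4^{2\ell+2}$. We may thus take $W=8\cdot4^{(\ell+1)(\ell+2)}$. □

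With $\delta=\rho^{1+\theta}$ and $m=2^{O(\log^2(1/\rho))}$, the expected excess risk is at most $25\rho^\theta$. By Markov's inequality, the excess risk is at most $100\rho^\theta$ with probability $3/4$. This is the guarantee that Theorem 5 rules out for $\delta=\rho^{1-\theta}$. For fair coins, running the algorithm with $\delta=\rho\epsilon/48$ gives expected excess risk $\epsilon$ from $2^{O(\log^2(2/\rho))}/\epsilon^2$ examples.

## 5 Confidence-based rejection algorithms

In the hard instances of Section 3, the unpredictable points are far from the decision boundary and the predictable ones are close to it. The confidence-based model excludes this arrangement, and the threshold disappears.

**Corollary 10** *Let $\mathcal D$ be $\delta$-separable by $(h^*,|h^*|-\gamma)$, where $\|h^*\|_K\le1$, $\gamma\in[0,1]$, and $\big||h^*(x)|-\gamma\big|\ge\rho$ almost surely. With $\bar K=(1+K)/2$, the algorithm of Section 4 satisfies*
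$$\mathbb E[R(h,r)]-R^*\le24\delta+\frac{32}{\rho\sqrt m}.$$

*Proof* Apply Theorem 8 with $g_\pm=(h^*\mp\gamma)/\rho$ and $g_0=h^*/(\gamma+\rho)$. Its conditions hold with $M=1$ and $W=2/\rho$. □

The bias is no longer divided by the margin, and the running time is polynomial. For the values of $\delta$ and $\rho$ in Theorem 6, a confidence-based Bayes solution can be learned to excess risk $o(1)$ in polynomial time. For a general linear pair with the same parameters, the excess risk remains $c-o(1)$.

## 6 Conclusion

We showed that, under LWE, jointly learning a linear classifier and a linear rejection function is hard even when the accepted labels are noiseless and the rejected labels are pure noise. In the presence of a margin, the complexity changes sharply when the bias of the rejected labels crosses that margin. No such change occurs in the confidence-based model.

Two questions remain open. Our algorithm is quasi-polynomial below the threshold, and we do not know whether polynomial time is possible there. Also, Theorem 4 has exactly fair coins and Theorem 6 has an accepted region of probability $1-o(1)$, but we have not obtained both properties at once from Assumptions 1 and 2.

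## Appendix A Analysis of the encoding

In this appendix we prove Lemma 2. Fix $s$ and $y$, and let $\chi$ be the density of $\mathcal N(0,\beta^2/n^2)$.

**The law of the lift.** Let $f(t)=\mathbb P[|\xi_1-t|\le\frac12]$ and $F(v)=\prod_if(v_i)$. The function $F$ is the density of $\xi+U$, where $U$ is independent of $\xi$ and uniform in $[-\frac12,\frac12]^N$. Given $u'$, each of its representatives $v$ is selected with probability $F(v)$. Since $w$ is an integer vector, $w\cdot v=k+y\beta+e$ for an integer $k$, where $e$ is the noise of the sample. The pair $(v,k)\in\mathbb R^N\times\mathbb Z$ therefore has density
$$F(v)\,\chi(w\cdot v-k-y\beta). \tag{A1}$$

**The event $G$.** Let $z=w\cdot x=e^\tau(k+y\beta+e)$. Let $G$ be the event that $|e|\le\beta/2$, that $\|x\|_\infty\le2n$, and that one of the following holds:
$$k=0\ \text{ and }\ \beta/3\le|z|\le3\beta,\qquad\text{or}\qquad k\ne0\ \text{ and }\ 1/3\le z/k\le3 .$$
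Since $\exp(0.4)<3/2$, this event holds whenever $|e|\le\beta/2$, $|\tau|\le0.4$ and $\|\xi\|_\infty\le n$. By Gaussian tail bounds, its complement has probability at most
$$2e^{-n^2/8}+2e^{-0.08n^2}+2Ne^{-n^2/2}\le e^{-n^2/20}.$$
The map $(v,k,y)\mapsto(-v,-k,-y)$ preserves both (A1) and $G$. Hence the probability of $G$ does not depend on $y$.

**Proof of (i).** On $G$, if $k=0$ then $z$ has the sign of $y$, and if $k\ne0$ then $|z|\ge1/3$. Rounding moves each coordinate by at most $\beta/(20N)$, and so moves $z$ by at most $\beta/20$. This gives (i), with the first alternative holding exactly when $k=0$.

**Proof of (ii).** Let $\phi$ be the density of $w\cdot(\xi+U)$. We have $w\cdot\xi\sim\mathcal N(0,N)$ and $\mathbb E(w\cdot U)^2=N/12$. By Jensen's inequality,
$$\phi(\zeta)=\frac1{\sqrt{2\pi N}}\,\mathbb E\exp\Big(-\frac{(\zeta-w\cdot U)^2}{2N}\Big)\ge\frac1{\sqrt{2\pi N}}\exp\Big(-\frac{\zeta^2}{2N}-\frac1{24}\Big).$$
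For $|\zeta|\le1$ and large $n$, this is at least $0.37/\sqrt n$. By (A1),
$$\mathbb P[k=0\mid y]\ge\int_{-\beta/2}^{\beta/2}\chi(t)\,\phi(y\beta+t)\,dt\ge\frac{0.36}{\sqrt n}.$$
Subtracting the probability of the complement of $G$ gives (ii).

**Proof of (iii).** Fix $k\ne0$ and $x$ with $\|x\|_\infty\le2n$ and $1/3\le z/k\le3$. These conditions do not involve $y$. Let $\omega$ be the density of $\tau$, and let $\bar\chi=\chi\,1_{[-\beta/2,\beta/2]}$. By (A1), the density of $(x,k)$ on the event $G$ is
$$q_y(x,k)=\int\omega(\tau)\,e^{-N\tau}F(e^{-\tau}x)\,\bar\chi(e^{-\tau}z-k-y\beta)\,d\tau .$$
Substitute $\zeta=e^{-\tau}z$, for which $|d\tau/d\zeta|=1/|\zeta|=e^\tau/|z|$. This gives
$$q_y(x,k)=\int\bar\chi(t)\,\Psi(k+y\beta+t)\,dt, \tag{A2}$$
where
$$\Psi(\zeta)=\frac{\omega(\tau)\,e^{-n\tau}F(e^{-\tau}x)}{|z|},\qquad \tau=\log\frac z\zeta .$$

We bound the logarithmic derivative of $\Psi$ on $[k-\frac14,k+\frac14]$, which contains all its arguments in (A2). On this interval $|\zeta|\ge\frac34$ and $\frac14\le e^\tau\le4$. Thus $|\tau|\le2$, and $v=e^{-\tau}x$ satisfies $\|v\|_\infty\le8n$. If $\varphi$ is the standard normal density, then
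$$f'(t)=-\int_{t-1/2}^{t+1/2}u\,\varphi(u)\,du,$$
so $|f'(t)|\le(|t|+\frac12)f(t)$. It follows that, for large $n$,
$$\Big|\frac{d\log\Psi}{d\tau}\Big|\le n^2|\tau|+n+\sum_{i=1}^N|v_i|\big(|v_i|+\tfrac12\big)\le100n^3 .$$
Hence $|d\log\Psi/d\zeta|\le\frac{400}3n^3$. Changing $y$ moves the argument of $\Psi$ in (A2) by $2\beta$, so
$$q_y(x,k)\le e^{300n^3\beta}\,q_{-y}(x,k).$$

By the proof of (i), a grid point $\hat x$ with $|w\cdot\hat x|\ge\frac14$ arises on $G$ only from $k\ne0$. Sum the last inequality over these $k$, integrate it over the points $x$ that round to $\hat x$, and divide by the common probability of $G$. This gives (iii). □
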